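\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,graphicx,algorithm,algpseudocode}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\test}{\mathsf{test}}
\newcommand{\late}{\mathsf{late}}
\newcommand{\hole}{\mathsf{hole}}
\newcommand{\Dense}{\mathsf{Dense}}

\begin{document}

\title{Explicit schemes for non-adaptive complex group testing and
universal sets of size $2^d\,\poly(d)\log n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
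\titlerunning{Explicit complex group testing and universal sets}
\institute{}
\maketitle

\begin{abstract}
In complex group testing, the outcome of a test on a subset of $n$ items is
determined by unknown positive complexes, which together contain at most $d$
items. When nothing else is known about the complexes, a non-adaptive scheme
needs a \emph{universal set}, that is, a binary matrix in which every small set
of columns displays every pattern. Random matrices give $(n,d)$-universal sets
with $O(d\,2^d\log n)$ rows. The best bound attained deterministically in time
polynomial in the size of the matrix has been $2^d d^{O(\log d)}\log n$, due to
Naor, Schulman and Srinivasan (1995).

We replace $d^{O(\log d)}$ by $d^C$ for an absolute constant $C$, and each entry
of our matrix is computable in deterministic time $\poly(d,\log n)$. This gives
an explicit scheme with $t=O(2^d d^C(\log n+z))$ tests that recovers all minimal
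positive sets in time $t\cdot\poly(d)+\poly(d,\log n)$, despite
$\lfloor (z-1)/2\rfloor$ erroneous outcomes. When only $d$ is bounded, $t$ is
optimal up to a factor $\poly(d)$. The main step holds over every field,
including $\F_2$: we construct polynomially many linear maps $\F^n\to\F^d$ such
that every $d$-dimensional subspace is mapped bijectively by at least one of
them. The constant $C$ is large, and we do not improve the known schemes for
complexes that are promised to be much smaller than $d/2$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Group testing looks for a few defective items among $n$ by testing pools of
items. A scheme is \emph{non-adaptive} if all pools are fixed before any outcome
is seen. Such a scheme is judged by its number of tests, by the number of wrong
outcomes that it survives, by the time needed to write down the pools
(``encoding''), and by the time needed to interpret the outcomes (``decoding'').

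Complex group testing goes back to Torney~\cite{torney}. In its classical form
(CCmplxGT), a pool is positive when it contains one of the unknown sets
$D_1,\ldots,D_s$, called positive complexes. In the generalized form (GCmplxGT)
studied by Bui, Kuribayashi, Cheraghchi and Echizen~\cite{bui}, it suffices that
the pool contain $u_a$ items of some $D_a$. Such disjunctions of thresholds were
also considered in query learning by Heged\"us and Indyk~\cite{hi}.

Bui et al.\ measure their schemes by the total number $d$ of items in the
complexes, and they decode in time polylogarithmic in $n$. Their schemes start
from a $(d-r,r;z]$-disjunct matrix, where $r$ bounds the sizes or the thresholds
of the complexes. This matrix is taken from an existence theorem of Chen et
al.~\cite{chen}. It is largest at $r=d/2$, where it has $O(z\,d\,2^d\log(n/d))$
rows, and no efficient deterministic construction of that size is known. The
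need for better deterministic constructions of disjunct matrices was also
pointed out by Abasi et al.~\cite{abm14}.

If $r$ is unrestricted, the object required is an $(n,d)$-universal set. Its
minimum size is $\Omega(2^d\log n)$ and $O(d\,2^d\log n)$ for
$n\geq 2d$~\cite{ks}. Naor et al.~\cite{nss} constructed one of size
$2^d d^{O(\log d)}\log n$. They split the $d$ columns into about $\log d$ equal
groups and treat each group by exhaustive search. Every group costs a factor
polynomial in $d$, if only because the split has to be guessed. To the best of
our knowledge, no smaller construction running in time $\poly(2^d,n)$ has been
found since.

\subsection{Contributions}

Throughout, $C$ denotes a sufficiently large absolute constant.

First, we construct $(n,d)$-universal sets with $O(2^d d^C\log n)$ rows
(Corollary~\ref{cor:universal}). Each entry is computable in time
$\poly(d,\log n)$. The same holds, with $v^d$ in place of $2^d$, over an alphabet
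of any prime-power size $v$.

Second, we give an explicit scheme for CCmplxGT and GCmplxGT with
$t=O(2^d d^C(\log n+z))$ tests (Theorem~\ref{thr:scheme}). It tolerates
$\lfloor (z-1)/2\rfloor$ errors and is decoded in time
$t\cdot\poly(d)+\poly(d,\log n)$. It returns the minimal positive sets. These are
the complexes in CCmplxGT, and they are all that tests can determine in GCmplxGT.
When only $d$ is bounded, no scheme can save more than a factor $\poly(d)$ in the
number of tests (Theorem~\ref{thr:lower}).

Both results follow from a statement in linear algebra
(Theorem~\ref{thr:rank}). Over any field $\F$, we construct $O(n^C)$ matrices of
size $d\times n$ such that every $d$-dimensional subspace of $\F^n$ is mapped
bijectively by at least one of them. The idea is to regard the pivot positions of
the subspace as a sequence of zeros and ones, and to sort this sequence by linear
maps. The sorting takes $O(\log n)$ rounds, and each round offers only a constant
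number of choices.

\subsection{Comparison}

Table~\ref{tbl:comparison} compares the schemes in the hardest case, in which
complexes of size $d/2$ are allowed. Our result has two limitations. The exponent
$C$ inherits the constants of the Bourgain--Yehudayoff expanders and is very
large, so the improvement is asymptotic. Also, if $r$ is promised to be much
smaller than $d/2$, far fewer than $2^d$ rows per factor $\log n$ suffice, and we
do not improve the results of~\cite{abasi,abm18,bg} for that case.

\begin{table}[t]
\caption{Comparison with earlier work when complexes of size $d/2$ are allowed.
The number of tolerated errors is $\lfloor (z-1)/2\rfloor$. Bounds without $z$
are for error-free outcomes. A logarithmic denominator is omitted from the bound
of~\cite{bui}.}
\label{tbl:comparison}
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{|l|c|c|c|}
\hline
Scheme & Number of tests $t$ & Deterministic construction & Decoding time\\
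\hline
Chen et al.~\cite{chen} & $O(z\,2^d d\log(n/d))$ & none efficient & matrix only\\
Bui et al.~\cite{bui} & $O(z\,2^d d^3\log^3 n)$ & none efficient &
 $z\,2^d\poly(d,\log n)$\\
Abasi et al.~\cite{abm18}, with~\cite{bg} & $2^{d+o(d)}\log n$ & $\poly(t,n)$ &
 $\poly(t)\cdot n\log n$\\
Naor et al.~\cite{nss} & $2^d d^{O(\log d)}\log n$ & $\poly(t,n)$ & matrix only\\
\hline
\textbf{Theorem~\ref{thr:scheme}} & $O(2^d d^C(\log n+z))$ &
 $\poly(d,\log n,\log z)$ per entry & $t\cdot\poly(d)+\poly(d,\log n)$\\
Lower bound, $n\geq 2d$ & $\Omega(2^d(\log n+z))$ & & \\
\hline
\end{tabular}}
\end{table}

Lists of matrices as in Theorem~\ref{thr:rank} are a form of \emph{lossless rank
extractor}. Gabizon and Raz~\cite{gr} constructed them over fields of size
$\poly(n)$; see also Forbes and Guruswami~\cite{fg}. Guo et al.~\cite{grsz}
lowered the field size to $\poly(d)$ for non-prime fields. In those constructions
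most of the matrices are good, whereas we guarantee only one. Over $\F_2$, which
is the field needed for group testing, lists of quasi-polynomial length follow
from linear seeded extractors~\cite{rrv} and the duality between extractors and
condensers for affine sources~\cite{cheraghchi}.

Several ingredients are borrowed. Lemma~\ref{lem:condense} is a version of the
condenser of Li and Zhong~\cite{lz}. We combine its outputs by a random sum, as
in the mergers of~\cite{lrvw}, and apply it repeatedly, as in~\cite{wz}. The
invariant that misplaced elements thin out geometrically comes from sorting and
selection networks~\cite{aks,pippenger}. Passing from full-rank matrices to
covering arrays is standard~\cite{smc}, as is decoding through a concatenated
Reed--Solomon code~\cite{inr}. What is new is the selection procedure for
subspaces, which turns a weak condenser into an exact one at polynomial cost.

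\subsection{Applications}

\subsubsection{Complex disease genetics}
In the model of~\cite{bui}, a phenotype appears when enough genes of some complex
are present together. Our scheme uses only the fact that at most $d$ genes
matter. It therefore also covers inhibiting genes and any other fixed rule of
interaction.

\subsubsection{Learning hidden hypergraphs and juntas}
Theorem~\ref{thr:scheme} is a deterministic non-adaptive algorithm that learns
any Boolean function with at most $d$ relevant variables from $O(2^d d^C\log n)$
membership queries, a problem studied in~\cite{bc,damaschke}. A hidden hypergraph
with at most $d$ non-isolated vertices, and with no edge inside another, is the
monotone case.

\subsubsection{Derandomization}
Random separation~\cite{ccc} colors $n$ objects with two colors and needs $d$
unknown objects to receive prescribed colors. By Corollary~\ref{cor:universal},
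its $O(2^d)$ random trials can be replaced by $O(2^d d^C\log n)$ deterministic
ones.

\section{Preliminaries}
\label{sec:pre}

\subsection{Notation}

We write $[m]=\{1,\ldots,m\}$ and $(a,b]=\{a+1,\ldots,b\}$, and $\log$ is to base
two. Matrices are calligraphic and vectors are bold. The \emph{density} of a
subspace $W\subseteq\F^m$ is $\dim W/m$. Its annihilator under the standard
bilinear form is $W^\perp$. An algorithm over a field $\F$ is charged one step
for each field operation.

\subsection{Measurement matrices and universal sets}

A measurement matrix is a binary $t\times n$ matrix whose rows are the indicator
vectors of the pools. A family of matrices with parameters $n,d,z$ is
\emph{explicit} if an entry can be computed from its indices in deterministic
time $\poly(d,\log n,\log z)$.

\begin{definition}
A matrix with $n$ columns over an alphabet $\Sigma$ is
\emph{$(n,d;z)$-universal} if, in any $d$ of its columns, every word of
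$\Sigma^d$ occurs in at least $z$ rows. For $\Sigma=\{0,1\}$ and $z=1$ it is
called an \emph{$(n,d)$-universal set}.
\end{definition}

A $(d-r,r;z]$-disjunct matrix has to display only the words with exactly $r$
ones. Thus a binary $(n,d;z)$-universal matrix is $(d-r,r;z]$-disjunct for all
$r$ at once.

\subsection{Hashing the items}

The following lemma reduces $n$ items to $O(d^2)$ buckets. It is a standard
consequence of code concatenation, and is proved in Appendix~\ref{app:pre}.

\begin{lemma}
\label{lem:hash}
Let $1\leq d<n$. There are integers $Q=O(d^2)$, with $Q\geq d$, and
$L=O(d^4\log n)$, and maps $\sigma_1,\ldots,\sigma_L:[n]\to[Q]$ computable in
time $\poly(d,\log n)$, with the following properties.
\begin{enumerate}
\item[(i)] Two distinct items have the same image under at most $L/(16d^2)$ of
the maps.
\item[(ii)] Given sets $J_1,\ldots,J_L\subseteq[Q]$ of size at most $d$, all
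items $x$ with $\sigma_\tau(x)\in J_\tau$ for at least $3L/4$ indices $\tau$ can
be listed in deterministic time $\poly(d,\log n)$.
\end{enumerate}
\end{lemma}

By (i), all but at most $L/32$ of the maps are injective on any given set of at
most $d$ items.

\section{Problem definitions}
\label{sec:def}

\begin{definition}[Complex group testing]
Let $1\leq d<n$. An instance of GCmplxGT consists of sets
$D_1,\ldots,D_s\subseteq[n]$, none contained in another, with
$|D_1\cup\cdots\cup D_s|\leq d$, and thresholds $1\leq u_a\leq|D_a|$. For a pool
$S$, $\test(S)=1$ if $|S\cap D_a|\geq u_a$ for some $a$, and $\test(S)=0$
otherwise. CCmplxGT is the case in which $u_a=|D_a|$ for all $a$.
\end{definition}

A \emph{minimal positive set} is a positive pool with no positive proper subset.
These sets determine the function $\test$ and are determined by it. In CCmplxGT
they are exactly the complexes. In GCmplxGT the complexes themselves cannot
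always be identified. For example, with all thresholds equal to one, the families
$\{\{1,2\},\{3,4\}\}$ and $\{\{1,3\},\{2,4\}\}$ give the same outcome on every
pool. We therefore recover the function $\test$, and we do so in a wider setting.

\begin{definition}
Let $\test:2^{[n]}\to\{0,1\}$ be any function. An item $x$ is \emph{relevant} if
$\test(S)\neq\test(S\cup\{x\})$ for some $S$. To \emph{recover} $\test$ is to
output the set $R$ of relevant items and the values $\test(S)$ for all
$S\subseteq R$.
\end{definition}

We always have $\test(S)=\test(S\cap R)$, and $|R|\leq d$ in GCmplxGT.

\section{Review of dimension expanders and Li and Zhong's condenser}
\label{sec:review}

Dvir and Shpilka~\cite{ds} observed that monotone expander graphs yield dimension
expanders over every field. Bourgain and Yehudayoff constructed such graphs with
constant degree.

\begin{theorem}[\cite{by,ds}]
\label{thr:by}
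There are absolute constants $\Delta_0$ and $0<\beta_0\leq1$ such that, for every
$m$, one can compute in time $\poly(m)$ matrices
$\cB_1,\ldots,\cB_{\Delta_0}\in\{0,1\}^{m\times m}$ with the following property.
For every field $\F$ and every subspace $U\subseteq\F^m$ with $\dim U\leq m/2$,
\[
\dim\textstyle\sum_i\cB_iU\geq(1+\beta_0)\dim U .
\]
\end{theorem}

The construction in~\cite{by} is for large $m$. For bounded $m$, one can take all
matrices with a single one.

Li and Zhong~\cite{lz} used these matrices to raise the density of a subspace
with a constant number of choices. We need the following form, whose proof is
included in Appendix~\ref{app:pre}.

\begin{lemma}
\label{lem:condense}
There are absolute constants $\Delta$ and $0<\alpha<1$ for which the following
holds over every field. Let $\phi(x)=x+\alpha\min\{x,1-x\}$, and let $\phi^\nu$
be its $\nu$-th iterate. For all $\nu,b\geq1$, one can compute in time
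$\poly(2^\nu b)$ a list of $(\Delta+2)^\nu$ linear maps $\F^{2^\nu b}\to\F^b$ such
that every subspace of density $x$ has, under one of them, an image of density at
least $\phi^\nu(x)$.
\end{lemma}

\section{Proposed construction of rank-preserving matrices}
\label{sec:rank}

In this section $\F$ is an arbitrary field, and no constant depends on it. The
proofs are in Appendix~\ref{app:rank}.

\subsection{Pivots and holes}

For a subspace $W\subseteq\F^m$ and $0\leq j\leq m$, let $\rho_W(j)$ be the
dimension of the projection of $W$ onto the first $j$ coordinates. Position $j$
is a \emph{pivot} if $\rho_W(j)=\rho_W(j-1)+1$, and a \emph{hole} otherwise. The
numbers of pivots after position $j$, and of holes up to position $j$, are
\[
\late_W(j)=\dim W-\rho_W(j),\qquad \hole_W(j)=j-\rho_W(j).
\]
We want an invertible matrix that moves all pivots to the front. Its first
$\dim W$ rows then map $W$ bijectively.

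For an interval $I=(a,b]$, let $W_I\subseteq\F^{b-a}$ consist of the restrictions
to $I$ of those vectors of $W$ that vanish on $[a]$. Let $\cJ$ be the matrix that
reverses the order of the coordinates. Put $W^*=\cJ W^\perp$, and put
$\cA^*=\cJ(\cA^{-1})^T\cJ$ for an invertible matrix $\cA$.

\begin{lemma}
\label{lem:basic}
Let $W\subseteq\F^m$ be a subspace.
\begin{enumerate}
\item[(i)] Let $\cA$ be invertible and block diagonal with respect to a partition
of $[m]$ into intervals. Let $I=(a,b]$ be one of the intervals, with block
$\cA_I$. Then $\dim W_I=\rho_W(b)-\rho_W(a)$, and
\[
\rho_{\cA W}(j)=\rho_W(a)+\rho_{\cA_IW_I}(j-a)\qquad\text{for }a\leq j\leq b.
\]
In particular, $\rho_{\cA W}$ and $\rho_W$ agree at $a$ and at $b$.
\item[(ii)] For every invertible $\cA$ and every $j$, we have
$\hole_{\cA^*W}(j)=\late_{\cA W^*}(m-j)$.
\item[(iii)] From any $k\times m$ matrix $\cC$ with $k\leq m$, one can compute in
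time $\poly(m)$ an invertible matrix $\cA$, called its \emph{completion}, that
does not depend on $W$ and satisfies $\rho_{\cA W}(j)\geq\dim\cC_{\leq j}W$ for
all $j\leq k$. Here $\cC_{\leq j}$ consists of the first $j$ rows of $\cC$.
\end{enumerate}
\end{lemma}

\subsection{Two approximate sorters}

The first sorter is for subspaces of low density. Its error is proportional to
the dimension of the subspace. Its guarantee holds \emph{on average} over the
list, which will let many intervals share one choice.

\begin{lemma}
\label{lem:sparse}
For every $\varepsilon\in(0,1)$ there are $\delta\in(0,1)$ and integers
$\nu_1\geq3$ and $K_1$ with the following property. For every multiple $m$ of
$2^{\nu_1}$, one can compute in time $\poly(m)$ invertible $m\times m$ matrices
$\cS_{m,1},\ldots,\cS_{m,K_1}$ such that every subspace $W\subseteq\F^m$ with
$\dim W\leq\delta m$ satisfies
\[
\Ex_{\omega\in[K_1]}\,\late_{\cS_{m,\omega}W}(m/8)\leq\varepsilon\dim W .
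\]
\end{lemma}

The second sorter works at every density. Its error is proportional to the number
of coordinates, and only one matrix of the list is promised to be good.

\begin{lemma}
\label{lem:dense}
For every $\eta\in(0,1)$ there are integers $\nu_2$ and $K_2$ with the following
property. For every multiple $m$ of $2^{\nu_2}$, one can compute in time
$\poly(m)$ a list $\Dense(m)$ of $K_2$ invertible $m\times m$ matrices such that,
for every subspace $W\subseteq\F^m$, some $\cA\in\Dense(m)$ satisfies
\[
\rho_{\cA W}(j)\geq\min\{j,\dim W\}-\eta m\qquad\text{for all }0\leq j\leq m .
\]
\end{lemma}

\subsection{Construction procedure}

We fix the constants in the following order. Let $\theta=1/16$. Apply
Lemma~\ref{lem:sparse} with $\varepsilon=\theta^3$ to obtain $\delta,\nu_1,K_1$.
Apply Lemma~\ref{lem:dense} with $\eta=\theta^3\delta/8$ to obtain $\nu_2,K_2$.
Let $h_0=\max\{\nu_1,\nu_2\}$ and $w=2^{2h_0}$.

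After padding, the subspace will have dimension $N$ in $\F^{2N}$, where
$N=2^\ell$ and $\ell\geq2h_0$. For $1\leq i<\ell$, define two intervals of length
$m_i=3\cdot2^{i-1}$, one on each side of the middle:
\[
I_i^-=(N-2^{i+1},\,N-2^{i-1}],\qquad I_i^+=(N+2^{i-1},\,N+2^{i+1}].
\]
Intervals whose indices have the same parity are pairwise disjoint.

Algorithm~\ref{alg:rank} produces one matrix for each sequence of choices. To
\emph{apply} a matrix to an interval is to multiply $\cA$ on the left by the
block-diagonal matrix that has this block on the interval and is the identity
elsewhere. Step~\ref{step:outer} draws misplaced pivots and holes towards the
middle. Step~\ref{step:center} sorts the middle, where they cancel. The same
$\omega$ is used at all scales. A separate choice for each scale would give
$N^{\Theta(\log N)}$ matrices.

\begin{algorithm}[t]
\caption{Construction of one matrix from a sequence of choices}
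\label{alg:rank}
\textbf{Input:} $N=2^\ell$ with $\ell\geq2h_0$.\\
\textbf{Output:} An $N\times2N$ matrix over $\F$.
\begin{algorithmic}[1]
\State Choose $\cA\in\Dense(2N)$. \label{step:init}
\For{$h=\ell-1$ down to $h_0+1$}
  \For{$p=0,1,0$ in this order}
    \State Choose $\omega\in[K_1]$.
    \For{all $i$ with $h<i<\ell$ and $i-h\equiv p \pmod 2$}
      \State Apply $\cS_{m_i,\omega}$ to $I_i^+$ and $\cS_{m_i,\omega}^*$ to
      $I_i^-$. \label{step:outer}
    \EndFor
  \EndFor
  \State Choose a matrix in $\Dense(2^{h+2})$ and apply it to
  $(N-2^{h+1},N+2^{h+1}]$. \label{step:center}
\EndFor
\State Choose a permutation matrix and apply it to $(N-w,N+w]$. \label{step:perm}
\State Return the first $N$ rows of $\cA$.
\end{algorithmic}
\end{algorithm}

\subsection{Construction complexity}

Running Algorithm~\ref{alg:rank} on all sequences of choices gives the main
theorem.

\begin{theorem}
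\label{thr:rank}
Let $\F$ be a field and $1\leq d\leq n$. One can compute deterministically, with
$\poly(n)$ field operations, a list of $O(n^C)$ matrices in $\F^{d\times n}$ such
that every $d$-dimensional subspace of $\F^n$ is mapped bijectively onto $\F^d$
by at least one matrix of the list.
\end{theorem}

\subsection{Instantiations}

Taking the union of the row spaces of these matrices gives the following.

\begin{corollary}
\label{cor:block}
For every prime power $v$ and all $1\leq d\leq n$, there is a list of
$O(v^dn^C)$ points of $\F_v^n$ that meets every affine subspace of codimension
$d$. Each point is computable with $\poly(n)$ field operations.
\end{corollary}

Fixing the values of $d$ coordinates defines such a subspace.
Lemma~\ref{lem:hash} then makes the dependence on $n$ logarithmic.

\begin{corollary}
\label{cor:universal}
For every prime power $v$ and all $1\leq d<n$ and $z\geq1$, there is an explicit
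$(n,d;z)$-universal matrix over $\F_v$ with $O(v^dd^C(\log n+z))$ rows. In
particular, there are explicit $(n,d)$-universal sets of size $O(2^dd^C\log n)$.
\end{corollary}

\section{Proposed scheme for non-adaptive complex group testing}
\label{sec:scheme}

\subsection{Encoding procedure}

Take $Q$, $L$ and $\sigma_1,\ldots,\sigma_L$ from Lemma~\ref{lem:hash}. Let $\cU$
be the $(Q,d)$-universal set whose rows are the points given by
Corollary~\ref{cor:block} for $\F_2^Q$. For a row $\bu$ of $\cU$ and a bucket
$b\in[Q]$, let $\bu^{(b)}$ be $\bu$ with coordinate $b$ flipped.

The measurement matrix $\cT$ has $L$ blocks. In block $\tau$, a vector
$\mathbf a\in\{0,1\}^Q$ stands for the pool
$\{x\in[n]:a_{\sigma_\tau(x)}=1\}$. The block consists of the pools of all the
vectors $\bu$ and $\bu^{(b)}$. Every pool is tested $2\kappa-1$ times, where
$\kappa=\lceil4z/L\rceil$.

\subsection{Decoding procedure}

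Algorithm~\ref{alg:decode} first finds the buckets that matter in each block. It
then finds the items that fall into these buckets in most blocks. Finally, it
reads off the outcomes on the subsets of these items.

\begin{algorithm}[t]
\caption{Decoding procedure for complex group testing}
\label{alg:decode}
\textbf{Input:} The outcomes of the tests of $\cT$.\\
\textbf{Output:} The relevant items and the outcomes on their subsets.
\begin{algorithmic}[1]
\State Assign to each pool of each block the majority of its $2\kappa-1$
outcomes. \label{step:maj}
\For{$\tau=1$ to $L$}
  \State $J_\tau=\{b:\text{some $\bu$ and $\bu^{(b)}$ have different outcomes in
  block $\tau$}\}$.
  \State \textbf{If} $|J_\tau|>d$ \textbf{then} $J_\tau=\emptyset$.
\EndFor
\State Compute $\hat R=\{x:\sigma_\tau(x)\in J_\tau\text{ for at least $3L/4$
indices }\tau\}$ by Lemma~\ref{lem:hash}(ii).
\For{each $\tau$ such that $\sigma_\tau$ is injective on $\hat R$, and each row
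$\bu$ of $\cU$}
  \State Set $f_\tau(\{x\in\hat R:u_{\sigma_\tau(x)}=1\})$ to the outcome of
  $\bu$ in block $\tau$.
\EndFor
\State Return $\hat R$ and the entrywise majority of the tables $f_\tau$.
\end{algorithmic}
\end{algorithm}

\subsection{Decoding complexity}

The statements in the rest of this section are proved in
Appendix~\ref{app:scheme}.

\begin{theorem}
\label{thr:scheme}
Let $1\leq d<n$ and $z\geq1$. The matrix $\cT$ is explicit and has
$t=O(2^dd^C(\log n+z))$ rows. Suppose that $\test$ has at most $d$ relevant items
and that at most $\lfloor(z-1)/2\rfloor$ outcomes are erroneous. Then
Algorithm~\ref{alg:decode} recovers $\test$ in deterministic time
$t\cdot\poly(d)+\poly(d,\log n)$.
\end{theorem}

\subsection{Instantiations and optimality}

\begin{corollary}
\label{cor:complex}
With the number of tests, the error tolerance and the decoding time of
Theorem~\ref{thr:scheme}, one can identify all positive complexes in CCmplxGT and
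all minimal positive sets in GCmplxGT.
\end{corollary}

The counting argument for universal sets~\cite{ks} shows that only a factor
polynomial in $d$ can still be saved.

\begin{theorem}
\label{thr:lower}
Let $1\leq d<n$ and $e=\lfloor(z-1)/2\rfloor$. Suppose that a $t\times n$
measurement matrix identifies, despite up to $e$ errors, every instance of
CCmplxGT whose complexes contain at most $d$ items in total. Then
\[
t\geq2^{d-1}\bigl(\log(n-d+1)+2e\bigr).
\]
\end{theorem}

\begin{thebibliography}{99}

\bibitem{abasi} H.~Abasi, ``Error-tolerant non-adaptive learning of a hidden
hypergraph,'' in \emph{MFCS}, 2018.

\bibitem{abm14} H.~Abasi, N.~H. Bshouty, and H.~Mazzawi, ``On exact learning
monotone DNF from membership queries,'' in \emph{ALT}, 2014. arXiv:1405.0792.

\bibitem{abm18} H.~Abasi, N.~H. Bshouty, and H.~Mazzawi, ``Non-adaptive learning
of a hidden hypergraph,'' \emph{Theoret. Comput. Sci.}, vol.~716, 2018.

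\bibitem{aks} M.~Ajtai, J.~Koml\'os, and E.~Szemer\'edi, ``Sorting in $c\log n$
parallel steps,'' \emph{Combinatorica}, vol.~3, 1983.

\bibitem{by} J.~Bourgain and A.~Yehudayoff, ``Expansion in
$\mathrm{SL}_2(\mathbb R)$ and monotone expanders,'' \emph{Geom. Funct. Anal.},
vol.~23, 2013.

\bibitem{bc} N.~H. Bshouty and A.~Costa, ``Exact learning of juntas from
membership queries,'' \emph{Theoret. Comput. Sci.}, vol.~742, 2018.

\bibitem{bg} N.~H. Bshouty and A.~Gabizon, ``Almost optimal cover-free
families,'' in \emph{CIAC}, 2017.

\bibitem{bui} T.~V. Bui, M.~Kuribayashi, M.~Cheraghchi, and I.~Echizen,
``Efficient and error-tolerant schemes for non-adaptive complex group testing and
its application in complex disease genetics,'' arXiv:1904.00349, 2019.

\bibitem{ccc} L.~Cai, S.~M. Chan, and S.~O. Chan, ``Random separation: a new
method for solving fixed-cardinality optimization problems,'' in \emph{IWPEC},
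2006.

\bibitem{chen} H.-B. Chen, H.-L. Fu, and F.~K. Hwang, ``An upper bound of the
number of tests in pooling designs for the error-tolerant complex model,''
\emph{Optim. Lett.}, vol.~2, 2008.

\bibitem{cheraghchi} M.~Cheraghchi, ``Capacity achieving codes from randomness
conductors,'' in \emph{ISIT}, 2009.

\bibitem{damaschke} P.~Damaschke, ``Adaptive versus nonadaptive
attribute-efficient learning,'' \emph{Mach. Learn.}, vol.~41, 2000.

\bibitem{ds} Z.~Dvir and A.~Shpilka, ``Towards dimension expanders over finite
fields,'' \emph{Combinatorica}, vol.~31, 2011.

\bibitem{fg} M.~A. Forbes and V.~Guruswami, ``Dimension expanders via rank
condensers,'' in \emph{RANDOM}, 2015.

\bibitem{gr} A.~Gabizon and R.~Raz, ``Deterministic extractors for affine sources
over large fields,'' \emph{Combinatorica}, vol.~28, 2008.

\bibitem{grsz} Z.~Guo, R.~Raj, C.~Shangguan, and Z.~Zhang, ``Explicit rank
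extractors and subspace designs via function fields, with applications to strong
blocking sets,'' preprint, 2026.

\bibitem{gs} V.~Guruswami and M.~Sudan, ``Improved decoding of Reed--Solomon and
algebraic-geometry codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, 1999.

\bibitem{hi} T.~Heged\"us and P.~Indyk, ``On learning disjunctions of zero-one
threshold functions with queries,'' in \emph{ALT}, 1997.

\bibitem{inr} P.~Indyk, H.~Q. Ngo, and A.~Rudra, ``Efficiently decodable
non-adaptive group testing,'' in \emph{SODA}, 2010.

\bibitem{ks} D.~J. Kleitman and J.~Spencer, ``Families of $k$-independent sets,''
\emph{Discrete Math.}, vol.~6, 1973.

\bibitem{lz} X.~Li and Y.~Zhong, ``Explicit directional affine extractors and
improved hardness for linear branching programs,'' in \emph{CCC}, 2024.

\bibitem{lrvw} C.-J. Lu, O.~Reingold, S.~Vadhan, and A.~Wigderson, ``Extractors:
optimal up to constant factors,'' in \emph{STOC}, 2003.

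\bibitem{nss} M.~Naor, L.~J. Schulman, and A.~Srinivasan, ``Splitters and
near-optimal derandomization,'' in \emph{FOCS}, 1995.

\bibitem{pippenger} N.~Pippenger, ``Selection networks,'' \emph{SIAM J. Comput.},
vol.~20, 1991.

\bibitem{pr} E.~Porat and A.~Rothschild, ``Explicit nonadaptive combinatorial
group testing schemes,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

\bibitem{rrv} R.~Raz, O.~Reingold, and S.~Vadhan, ``Extracting all the randomness
and reducing the error in Trevisan's extractors,'' \emph{J. Comput. Syst. Sci.},
vol.~65, 2002.

\bibitem{smc} G.~B. Sherwood, S.~S. Martirosyan, and C.~J. Colbourn, ``Covering
arrays of higher strength from permutation vectors,'' \emph{J. Combin. Des.},
vol.~14, 2006.

\bibitem{torney} D.~C. Torney, ``Sets pooling designs,'' \emph{Ann. Comb.},
vol.~3, 1999.

\bibitem{wz} A.~Wigderson and D.~Zuckerman, ``Expanders that beat the eigenvalue
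bound: explicit construction and applications,'' \emph{Combinatorica}, vol.~19,
1999.

\end{thebibliography}

\appendix

\section{Omitted proofs in Sections~\ref{sec:pre} and~\ref{sec:review}}
\label{app:pre}

\subsection{Proof of Lemma~\ref{lem:hash}}

We use two results from coding theory. Here $H_Q$ is the $Q$-ary entropy
function.
\begin{itemize}
\item If $Q$ is a prime power, $1/Q<\gamma<1$ and $k'\leq(1-H_Q(1-\gamma))L_2$,
then a linear code over $\F_Q$ of length $L_2$, dimension $k'$ and relative
distance at least $1-\gamma$ can be constructed in time
$\poly(L_2,Q^{k'})$~\cite{pr}.
\item Given at most $P$ points of $\F_q^2$, all polynomials of degree less than
$k$ that pass through more than $\sqrt{kP}$ of them can be listed in
deterministic time $\poly(P,q)$~\cite{gs}.
\end{itemize}

Let $\gamma=1/(32d^2)$. Let $Q$ be the least power of two with $Q\geq8/\gamma$,
and let $q$ be the least power of two with $q\geq Q\lceil\log n\rceil$. Put
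$k=\lceil\log_qn\rceil$ and $L_1=k/\gamma$, so that $L_1\leq q$. Represent each
item $x$ by a distinct polynomial $p_x$ over $\F_q$ of degree less than $k$, and
fix distinct points $a_1,\ldots,a_{L_1}\in\F_q$.

Put $k'=\lceil\log_Qq\rceil$ and $L_2=\lceil k'\ln Q\rceil/\gamma$. Since
$(1-H_Q(1-\gamma))\ln Q\geq\gamma\ln(\gamma Q)-\gamma\geq\gamma$, the first
result gives a map $c:\F_q\to[Q]^{L_2}$ under which distinct symbols agree in at
most $\gamma L_2$ positions. For $\tau=(i,j)\in[L_1]\times[L_2]$, define
$\sigma_\tau(x)=c(p_x(a_i))_j$. Then $L=L_1L_2=O(d^4k\log q)=O(d^4\log n)$,
because $k\log q\leq\log n+\log q$ and $d<n$. Two items collide under at most
$kL_2+\gamma L_1L_2=2\gamma L$ maps. This proves (i).

For (ii), let $\Lambda_i$ be the set of $y\in\F_q$ such that
$c(y)_j\in J_{(i,j)}$ for at least $L_2/2$ indices $j$. It is found by trying all
$y$. We claim that $|\Lambda_i|<4d$. There are at most $dL_2$ pairs $(j,b)$ with
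$b\in J_{(i,j)}$. Each $y\in\Lambda_i$ accounts for at least $L_2/2$ of them, and
two symbols share at most $\gamma L_2$. So $4d$ symbols would account for at
least $2dL_2-8d^2\gamma L_2>dL_2$ pairs, which is impossible.

An item $x$ as in (ii) has $p_x(a_i)\in\Lambda_i$ for at least $L_1/2$ indices
$i$. There are at most $4dL_1$ points $(a_i,y)$ with $y\in\Lambda_i$, and
$\sqrt{4dkL_1}=L_1/\sqrt{8d}<L_1/2$. The second result therefore gives a list
that contains all such items. We check each member of the list directly. \qed

\subsection{Proof of Lemma~\ref{lem:condense}}

Add the identity and all transposes to the matrices of Theorem~\ref{thr:by}. This
gives matrices $\cB_1,\ldots,\cB_\Delta$ with $\Delta=2\Delta_0+1$. Put
$\beta=\beta_0/(1+\beta_0)$. We first show that every subspace $U\subseteq\F^m$
satisfies
\begin{equation}
\label{eqn:twosided}
\dim U'\geq\dim U+\beta\min\{\dim U,\,m-\dim U\},
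\qquad\text{where }U'=\textstyle\sum_i\cB_iU .
\end{equation}
This is clear if $\dim U\leq m/2$. Otherwise $X=(U')^\perp$ has dimension less
than $m/2$, and $\cB_i^TX\subseteq U^\perp$ for all $i$. Theorem~\ref{thr:by},
applied to $X$, gives $m-\dim U\geq(1+\beta_0)(m-\dim U')$, which
is~\eqref{eqn:twosided}.

Now consider the $\Delta+2$ maps $\F^m\oplus\F^m\to\F^m$ that send $(\bx,\by)$ to
$\bx$, to $\by$, and to $\bx+\cB_i\by$ for $i\in[\Delta]$. Let
$W\subseteq\F^m\oplus\F^m$ have density $x$, and put $k=xm=\frac12\dim W$. Let
$k+e$ be the largest dimension of an image of $W$ under these maps. Define
\[
U_1=\{\bx:(\bx,\mathbf 0)\in W\},\qquad U_2=\{\by:(\mathbf 0,\by)\in W\}.
\]
Each of these is isomorphic to the kernel on $W$ of one projection, and is
contained in the image of $W$ under the other. Both dimensions therefore lie
between $k-e$ and $k+e$. In particular, $e\geq0$.

The image of $W$ under $(\bx,\by)\mapsto\bx+\cB_i\by$ contains $U_1+\cB_iU_2$. So
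adding $\cB_iU_2$ to $U_1$ raises the dimension by at most $2e$. Adding these
subspaces for all $i$, and applying~\eqref{eqn:twosided} to $U_2$, we get
\[
k+e+2\Delta e\;\geq\;\dim\textstyle\sum_i\cB_iU_2\;\geq\;
k-e+\beta\bigl(\min\{k,m-k\}-e\bigr).
\]
Hence $e\geq\alpha\min\{k,m-k\}$ with $\alpha=\beta/(2\Delta+3)$. Thus some image
has density at least $\phi(x)$. Since $\phi$ is increasing, the lemma follows by
taking all compositions of $\nu$ such halving steps. \qed

\section{Omitted proofs in Section~\ref{sec:rank}}
\label{app:rank}

\subsection{Proof of Lemma~\ref{lem:basic}}

(i) Project $W$ onto its first $j$ coordinates, and then onto the first $a$. The
kernel of the second projection is isomorphic to the projection of $W_I$ onto its
first $j-a$ coordinates. So $\rho_W(j)=\rho_W(a)+\rho_{W_I}(j-a)$, and $j=b$
gives the dimension of $W_I$. Now apply the same identity to $\cA W$. The matrix
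$\cA$ acts separately and invertibly on the first $a$ coordinates. Therefore
$\rho_{\cA W}(a)=\rho_W(a)$ and $(\cA W)_I=\cA_IW_I$.

(ii) The number $\hole_W(j)$ is the dimension of the space of vectors of
$W^\perp$ supported on $[j]$. After reversal, these are the vectors of $W^*$ that
vanish on $[m-j]$. Hence $\hole_W(j)=\late_{W^*}(m-j)$. It remains to note that
$(\cA^*W)^*=\cJ(\cJ\cA\cJ)W^\perp=\cA W^*$.

(iii) Go through the rows of $\cC$ in order. Keep a row if it is independent of
the rows chosen so far. Otherwise replace it by a unit vector that is independent
of them. At the end, extend the chosen rows to a basis. For each $j\leq k$, the
span of the first $j$ chosen rows contains the rows of $\cC_{\leq j}$. \qed

\subsection{Correctness of the two sorters}

\subsubsection{Proof of Lemma~\ref{lem:sparse}}
Choose $\nu=\nu_1\geq3$ so large that $\lambda=(1+\alpha)^\nu$ satisfies
$\exp(-\lambda/16)\leq\varepsilon$. Put $\delta=1/(2\lambda)$, so that
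$\phi^\nu(x)=\lambda x$ for all $x\leq\delta$. Write $m=2^\nu b$, and let
$\cM_1,\ldots,\cM_K$, with $K=(\Delta+2)^\nu$, be the maps of
Lemma~\ref{lem:condense}. For every subspace $U$ with $\dim U\leq\delta m$, there
is an index $i$ with $\dim\cM_iU\geq\lambda2^{-\nu}\dim U$.

Let $\cC=\sum_j\xi_j\cM_j$, where $\xi\in\{0,1\}^K$ is uniform. Pair each $\xi$
with the vector that differs from it only in coordinate $i$. The two maps of a
pair differ by $\pm\cM_i$. Rank is subadditive, so their ranks on $U$ add up to
at least $\dim\cM_iU$. Consequently,
\begin{equation}
\label{eqn:kernel}
\Ex\dim(U\cap\ker\cC)\leq(1-\lambda2^{-\nu-1})\dim U .
\end{equation}

Take $M=2^{\nu-3}$ independent copies $\cC_1,\ldots,\cC_M$ of $\cC$. Stack them
into a matrix with $Mb=m/8$ rows, and take its completion. The matrices
$\cS_{m,\omega}$ are the $K_1=2^{KM}$ outcomes, listed with multiplicity. Note
that $K_1$ does not depend on $m$.

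Let $W_0=W$ and $W_i=W_{i-1}\cap\ker\cC_i$. Each $W_{i-1}$ has dimension at most
$\delta m$ and is independent of $\cC_i$. By~\eqref{eqn:kernel},
\[
\Ex\dim W_M\leq(1-\lambda2^{-\nu-1})^M\dim W\leq\exp(-\lambda/16)\dim W
\leq\varepsilon\dim W .
\]
By Lemma~\ref{lem:basic}(iii), $\late_{\cS_{m,\omega}W}(m/8)\leq\dim W_M$. \qed

\subsubsection{Proof of Lemma~\ref{lem:dense}}
The iterates $\phi^\nu(\eta)$ tend to one. Choose $\nu=\nu_2\geq1$ with
$\phi^\nu(\eta)\geq1-\eta$, and write $m=2^\nu b$. For each sequence
$\cC_1,\ldots,\cC_{2^\nu}$ of maps from Lemma~\ref{lem:condense}, stack the maps
into an $m\times m$ matrix $\cC$ and put its completion in $\Dense(m)$. The
number of sequences is $K_2=(\Delta+2)^{\nu2^\nu}$.

Given $W$, let $W_0=W$ and $W_i=W_{i-1}\cap\ker\cC_i$, where the maps are
selected one after another. If $\dim W_{i-1}\geq\eta m$, select $\cC_i$ with
$\dim\cC_iW_{i-1}\geq(1-\eta)b$. Otherwise select any map.

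Let $(i-1)b<j\leq ib$. If $\dim W_{i-1}<\eta m$, then
$\dim\cC_{\leq j}W\geq\dim W-\dim W_{i-1}>\dim W-\eta m$. Otherwise each of the
first $i$ maps lowered the dimension by at least $(1-\eta)b$, so that
$\dim\cC_{\leq ib}W\geq ib-\eta m$. Deleting $ib-j$ rows then gives
$\dim\cC_{\leq j}W\geq j-\eta m$. Lemma~\ref{lem:basic}(iii) completes the proof.
\qed

\subsection{Correctness of the construction procedure}
\label{app:correct}

Every interval to which Algorithm~\ref{alg:rank} applies a sorter has length
divisible by $2^{h_0}$, so the algorithm is well defined. Fix a subspace
$V\subseteq\F^{2N}$ of dimension $N$. We show that some sequence of choices leads
to $\rho_{\cA V}(N)=N$.

At any point of the algorithm, let $Z=\cA V$ be the current subspace, and define
\[
g_i=\late_Z(N+2^i)+\hole_Z(N-2^i)\quad(0\leq i\leq\ell),\qquad
\Phi_h=\sum_{i=h}^{\ell}\theta^{h-i}g_i .
\]
Thus $g_i$ counts the pivots and holes that lie on the wrong side of the middle
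and outside the window $(N-2^i,N+2^i]$. The $g_i$ are non-negative integers, they
do not increase with $i$, and $g_\ell=0$. We maintain the invariant that
\begin{equation}
\label{eqn:invariant}
\Phi_h\leq\delta2^h\quad\text{at the start of round }h .
\end{equation}

\subsubsection{Initialization}
By Lemma~\ref{lem:dense}, some choice in Step~\ref{step:init} gives
$\Phi_{\ell-1}=g_{\ell-1}\leq4\eta N=8\eta2^{\ell-1}\leq\delta2^{\ell-1}$.

\subsubsection{Moving misplaced positions inwards}
Assume~\eqref{eqn:invariant}, and put $B=\delta2^h$. For $p\in\{0,1\}$, let
$\Psi_p$ be the sum of $\theta^{h-i}g_i$ over all $i>h$ with
$i-h\equiv p\pmod 2$. Then $\Phi_h=g_h+\Psi_0+\Psi_1$, so at the start of the
round
\begin{equation}
\label{eqn:three}
g_h\leq B,\qquad\Psi_0\leq B,\qquad\Psi_1\leq B .
\end{equation}

Consider one pass with parity $p$, and suppose that~\eqref{eqn:three} holds
before it. Let $\omega$ be uniform, and mark the values after the pass by primes.
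The pass applies one block-diagonal matrix. Suppose that index $i$ is not treated
in the pass. Then no block contains both $N+2^i$ and its successor, and the same
is true of $N-2^i$. So $g_i'=g_i$ by Lemma~\ref{lem:basic}(i). In particular,
$g_h$ and $\Psi_{1-p}$ do not change.

Now let $i$ be treated in the pass. Write $\cS=\cS_{m_i,\omega}$, $X=Z_{I_i^+}$
and $Y=Z_{I_i^-}$. The subspaces $X$ and $Y$ do not depend on $\omega$. The
dimension of $X$ is the number of pivots of $Z$ in $I_i^+$, and the dimension of
$Y^*$ is the number of holes of $Z$ in $I_i^-$. Since $i-1\geq h$, we obtain
from~\eqref{eqn:three} that
\[
\dim X+\dim Y^*\leq g_{i-1}\leq B\leq\delta m_i .
\]
By Lemma~\ref{lem:basic}(i) and (ii),
\begin{align*}
\late_{Z'}(N+2^i)&=\late_Z(N+2^{i+1})+\late_{\cS X}(2^{i-1}),\\
\hole_{Z'}(N-2^i)&=\hole_Z(N-2^{i+1})+\hole_{\cS^*Y}(2^i)\\
&=\hole_Z(N-2^{i+1})+\late_{\cS Y^*}(2^{i-1}).
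\end{align*}
We have $2^{i-1}\geq m_i/8$, so Lemma~\ref{lem:sparse}, applied to $X$ and to
$Y^*$, gives
\[
\Ex\,g_i'\leq g_{i+1}+\theta^3g_{i-1} .
\]
Multiply by $\theta^{h-i}$ and sum over the treated indices. Since
$\theta+\theta^2\leq2\theta$, this gives
\[
\Ex\,\Psi_0'\leq2\theta\Psi_1\ \text{ if }p=0,\qquad
\Ex\,\Psi_1'\leq2\theta\Psi_0+\theta^2g_h\ \text{ if }p=1 .
\]
In each pass we choose an $\omega$ for which $\Psi_p'$ is at most its mean. The
three passes then give, in turn,
\[
\Psi_0\leq2\theta B,\qquad\Psi_1\leq5\theta^2B,\qquad\Psi_0\leq10\theta^3B .
\]
In particular, \eqref{eqn:three} does hold before each pass. After the third
pass,
\begin{equation}
\label{eqn:outer}
\Psi_0+\Psi_1\leq6\theta^2B,\qquad g_{h+1}\leq\theta\Psi_1\leq5\theta^3B .
\end{equation}

\subsubsection{Sorting the middle}
Step~\ref{step:center} acts on $I=(a,b]$, where $a=N-2^{h+1}$ and $b=N+2^{h+1}$.
It does not change $g_i$ for any $i\geq h+1$. Choose the matrix that
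Lemma~\ref{lem:dense} provides for $Z_I$. By Lemma~\ref{lem:basic}(i), for
$a\leq j\leq b$,
\begin{align*}
\rho_{Z'}(j)&\geq\rho_Z(a)+\min\{j-a,\ \rho_Z(b)-\rho_Z(a)\}-\eta2^{h+2}\\
&=\min\{j-\hole_Z(a),\ N-\late_Z(b)\}-\eta2^{h+2}\\
&\geq\min\{j,N\}-g_{h+1}-\eta2^{h+2}.
\end{align*}
Taking $j=N\pm2^{h-1}$, and using~\eqref{eqn:outer} and
$8\eta2^h=\theta^3B$, we get
\[
g_h'\leq g_{h-1}'\leq2g_{h+1}+8\eta2^h\leq11\theta^3B .
\]
Since $\theta=1/16$, it follows that
\[
\Phi_{h-1}'=g_{h-1}'+\theta^{-1}(g_h'+\Psi_0+\Psi_1)
\leq(11\theta^3+11\theta^2+6\theta)B\leq B/2=\delta2^{h-1} .
\]
This is~\eqref{eqn:invariant} for $h-1$.

\subsubsection{Termination}
After the last round, $\Phi_{h_0}\leq\delta2^{h_0}$. Hence
$g_{2h_0}\leq\delta(2\theta)^{h_0}<1$, and so $g_{2h_0}=0$. This means that
$\rho_Z(N-w)=N-w$ and $\rho_Z(N+w)=N$. For $I=(N-w,N+w]$, the subspace $Z_I$
therefore has dimension $w$, and it projects bijectively onto some $w$ of its
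coordinates. In Step~\ref{step:perm}, choose a permutation that moves these
coordinates to the front of $I$. Lemma~\ref{lem:basic}(i) gives
$\rho_{\cA V}(N)=N$. The returned matrix thus maps $V$ bijectively onto $\F^N$.

\subsection{Construction complexity and proof of Theorem~\ref{thr:rank}}

Algorithm~\ref{alg:rank} has at most $K_2\,(K_1^3K_2)^\ell\,(2w)!=N^{O(1)}$
sequences of choices, and each is executed with $\poly(N)$ field operations.

Given $d\leq n$, let $N$ be the least power of two with $N\geq\max\{n,w\}$. Split
the coordinates as $\F^{2N}=\F^n\oplus X\oplus Y$, where $\dim X=N-d$ and
$\dim Y=N-n+d$. For each output $\widetilde\cE$ of the algorithm that is
injective on $X$, compute a linear map $\cP:\F^N\to\F^d$ with kernel
$\widetilde\cE X$. Put the restriction $\cE$ of $\cP\widetilde\cE$ to $\F^n$ in
the list.

Let $V\subseteq\F^n$ have dimension $d$. By Appendix~\ref{app:correct}, some
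$\widetilde\cE$ is injective on the $N$-dimensional space $V\oplus X$. For this
matrix, $\widetilde\cE V\cap\widetilde\cE X=\{\mathbf 0\}$. So the corresponding
$\cE$ is injective on $V$, and hence maps $V$ bijectively onto $\F^d$. \qed

\subsection{Instantiations}

\subsubsection{Proof of Corollary~\ref{cor:block}}
Take all row vectors $\by\cE$, where $\by\in\F_v^d$ and $\cE$ is in the list of
Theorem~\ref{thr:rank}. An affine subspace of codimension $d$ has the form
$\{\bx:\bx\cM=\mathbf c\}$ for an $n\times d$ matrix $\cM$ of rank $d$. Apply the
theorem to the column space of $\cM$. Some $\cE\cM$ is then invertible, and
$\by=\mathbf c(\cE\cM)^{-1}$ gives a point of the affine subspace. \qed

\subsubsection{Proof of Corollary~\ref{cor:universal}}
Let the rows of $\cU$ be the $O(v^dQ^C)$ points given by
Corollary~\ref{cor:block} for $\F_v^Q$. Then $\cU$ is $(Q,d;1)$-universal. For
each $\tau\in[L]$ and each row $\bu$ of $\cU$, take $\lceil2z/L\rceil$ copies of
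the row $(u_{\sigma_\tau(1)},\ldots,u_{\sigma_\tau(n)})$. On any $d$ columns, at
least $L/2$ of the maps $\sigma_\tau$ are injective. Each such map contributes
every word at least $2z/L$ times. The number of rows is at most $L+2z$ times that
of $\cU$, which is the stated bound after increasing $C$. An entry needs one
value of $\sigma_\tau$ and one row of $\cU$, so the matrix is explicit. \qed

\section{Omitted proofs in Section~\ref{sec:scheme}}
\label{app:scheme}

\subsection{Correctness of the decoding procedure}

Let $R$ be the set of relevant items. Call block $\tau$ \emph{good} if
$\sigma_\tau$ is injective on $R$ and all its majorities in Step~\ref{step:maj}
are correct. At most $L/32$ blocks fail the first condition. A block that fails
the second contains at least $\kappa$ errors, so there are at most
$z/(2\kappa)\leq L/8$ such blocks. Hence more than $3L/4$ blocks are good.

Let $\tau$ be good. The outcome of the pool of $\mathbf a\in\{0,1\}^Q$ is
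$\test(\{x\in R:a_{\sigma_\tau(x)}=1\})$. Flipping a bucket outside
$\sigma_\tau(R)$ does not change it. For $x\in R$, there is a set
$S\subseteq R\setminus\{x\}$ with $\test(S)\neq\test(S\cup\{x\})$. By
universality, the pool of some row $\bu$ meets $R$ exactly in $S$. Flipping
bucket $\sigma_\tau(x)$ of this row changes the outcome. Therefore
$J_\tau=\sigma_\tau(R)$.

It follows that $R\subseteq\hat R$. Let $x\notin R$. If
$\sigma_\tau(x)\in J_\tau$, then either $\tau$ is not good, or $x$ collides with
an item of $R$ under $\sigma_\tau$. By Lemma~\ref{lem:hash}(i), this happens for
at most $L/4+dL/(16d^2)<3L/4$ indices. So $\hat R=R$.

By universality, every table $f_\tau$ that is computed is defined on all subsets
of $R$. It agrees with $\test$ whenever $\tau$ is good. The good blocks form a
majority, so the returned table is correct.

\subsection{Number of tests and decoding complexity}

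Let $|\cU|=O(2^dQ^C)$ be the number of rows of $\cU$. Then
\[
t=(2\kappa-1)L(Q+1)|\cU|\leq(L+8z)(Q+1)|\cU| .
\]
This is $O(2^dd^C(\log n+z))$ after increasing $C$. The matrix $\cT$ is explicit
for the same reason as in Corollary~\ref{cor:universal}.

The decoder generates $\cU$ in time $|\cU|\cdot\poly(d)$. Computing $\hat R$ and
the values of all $\sigma_\tau$ on it takes time $\poly(d,\log n)$. All other
steps spend $\poly(d)$ operations per test. This proves
Theorem~\ref{thr:scheme}.

In GCmplxGT the function $\test$ is monotone, and every minimal positive set lies
in $R$. These sets are found with $O(d\,2^d)$ look-ups in the table, by deleting
one item at a time. This proves Corollary~\ref{cor:complex}. \qed

\subsection{Proof of Theorem~\ref{thr:lower}}

Fix a set $G$ of $d-1$ items and a subset $A\subseteq G$. For $x\notin G$,
consider the instance whose complexes are $A\cup\{x\}$ and the singletons of
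$G\setminus A$. These $n-d+1\geq2$ instances are distinct, and each involves $d$
items. A pool that meets $G\setminus A$ is positive for all of them. A pool that
avoids $G\setminus A$ and does not contain $A$ is negative for all of them. So
only the pools $S$ with $S\cap G=A$ distinguish them.

The outcomes on these pools must form a binary code with $n-d+1$ words and
minimum distance at least $2e+1$. The words remain distinct after any $2e$
coordinates are deleted. Hence there are at least $\log(n-d+1)+2e$ such pools.
The $2^{d-1}$ choices of $A$ give disjoint sets of rows, and the bound follows.
\qed

Finally, $n\leq d(n-d+1)$ and $z\leq2e+2$. The bounds of
Theorems~\ref{thr:scheme} and~\ref{thr:lower} therefore differ by a factor of at
most $\poly(d)$, for all $d<n$ and all $z$.

\end{document}
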